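# How Few Is a Few: A Sharp Worst-Case Bound for Finding Representatives with Symmetric Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elhamifar, Sapiro and Vidal select representatives of a dataset by minimizing a squared self-reconstruction error plus an ℓ₁/ℓ_q penalty, under an affine constraint. We ask whether another convex penalty could guarantee fewer representatives. We allow every closed convex penalty that does not depend on the data or their order, is finite at the identity, and is minimized only by mixtures of one-representative solutions. For $d\ge2$ and every number of points above a threshold $d^{O(d)}$, each such penalty has an open set of datasets in $\mathbb R^d$ on which every solution uses at least $d(d+3)/2$ representatives. These datasets consist of only $d+1$ arbitrarily tight clusters. The ℓ₁/ℓ₂ penalty always has a solution with at most $d(d+3)/2$ representatives, so it is exactly optimal in this class. Given enough points, the lower bound holds at arbitrarily small positive relative reconstruction error.

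## 1. Introduction

A large dataset is easier to store and inspect when a few of its members can stand in for the rest. Elhamifar, Sapiro and Vidal [3] find such members by solving

$$\min_C\ \lambda\|C\|_{1,q}+\tfrac12\|Y-YC\|_F^2\quad\text{s.t.}\quad \mathbf 1^\top C=\mathbf 1^\top. \tag{1}$$

Here the $N$ columns of $Y$ are the data, $\|C\|_{1,q}$ is the sum of the ℓ_q norms of the rows of $C$, and the nonzero rows mark the representatives.

The penalty in (1) is a convex substitute for the number of nonzero rows. The count itself never requires more than $d+1$ representatives in $\mathbb R^d$, because an affine basis reconstructs the data exactly. One might hope to approach this number with a better convex penalty, for instance one that couples the rows or treats the diagonal separately. We determine how close one can get.

**Prior Work.** Related selection programs use nonnegativity with the ℓ₁/ℓ∞ norm [4], or the diagonal of $C$ [2]. For the ℓ₁/ℓ₂ norm, quadratic upper bounds on the support follow from Carathéodory's argument. They are classical in optimal design [10], which is connected to the group lasso in [12]. Shenouda et al. [13] bound the support of a multi-task lasso solution by a product of two ranks. Jacot et al. [7] give quadratic upper and lower bounds on the width of networks trained with weight decay. The number $d(d+3)/2$ is John's bound on the contact points needed to determine a minimal enclosing ellipsoid [8], and it is attained by typical convex bodies [6]. Each of these lower bounds concerns one particular objective.

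Results about whole classes of penalties address other questions. Fampa and Lee [5] bound, for every row norm, the objective value lost by restricting a generalized inverse to few rows. Argyriou et al. [1] characterize the regularizers that admit solutions in the span of the data. Oymak et al. [9] and Traonmilin et al. [14] study the limits of convex regularizers for recovery from measurements. We know of no earlier result that rules out a convex replacement for the penalty in (1) that always selects $O(d)$ points.

**Paper Contributions.** We study *admissible* penalties: closed convex functions of $C$ that are invariant under reordering the data, finite at the identity, and minimized only by mixtures of one-representative solutions. They need not be norms, smooth, separable over rows, or efficiently computable.

– For $d\ge2$ and $N$ above a threshold $d^{O(d)}$, we show that every admissible penalty is forced to select at least $d(d+3)/2$ representatives on an open set of datasets in $\mathbb R^d$.

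– We locate these datasets arbitrarily close to repeated copies of the vertices of a regular simplex. The relative reconstruction error can be about $\varepsilon$, for any $\varepsilon\in(0,1/2]$, if the threshold is multiplied by $\varepsilon^{-2}$.

– We check, by the standard Carathéodory argument, that $q=2$ in (1) matches the lower bound exactly.

## 2. Problem Formulation

We write $y_j$ for the columns of $Y\in\mathbb R^{d\times N}$ and $c^i$ for the rows of $C$. Unmarked norms and inner products are Euclidean or Frobenius. The vector $\mathbf 1_G$ is the indicator of a set $G$ of indices. We say that $C$ *avoids* $G$ if $c^i=0$ for all $i\in G$, and that it *uses* $G$ otherwise.

### 2.1. Admissible Penalties

Let $\mathcal A=\{C\in\mathbb R^{N\times N}:\mathbf 1^\top C=\mathbf 1^\top\}$. A function $\Omega:\mathcal A\to\mathbb R\cup\{+\infty\}$ is *admissible* if:

- **(A1)** It is convex and lower semicontinuous, and $\Omega(I)<\infty$.
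- **(A2)** $\Omega(\Pi^\top C\Pi)=\Omega(C)$ for every permutation matrix $\Pi$.
- **(A3)** It attains its minimum, and every minimizer has the form $w\mathbf 1^\top$ with $w\ge0$.

The penalty may depend on $d$ and $N$, but not on $Y$. Condition (A2) says that the order of the data is irrelevant. Condition (A3) is our only link between $\Omega$ and the row count. The count is minimized on $\mathcal A$ by the matrices $e_i\mathbf 1^\top$, and we ask that the minimizers of $\Omega$ lie in their convex hull. Some such condition is needed, since for $\Omega=0$ every exact reconstruction would be a solution.

The norm $\|C\|_{1,q}$ is admissible for $1<q\le\infty$, by the equality case of $\sum_i\|c^i\|_q\ge\|\mathbf 1\|_q$. So is the trace restricted to $\{0\le c_{ij}\le c_{ii}\}$. Admissibility is preserved by adding any function that satisfies (A1) and (A2) and is minimized at $\mathbf 1\mathbf 1^\top/N$. Examples are the entrywise ℓ₁ norm, the nuclear norm, the Frobenius norm and the constraint $C\ge0$.

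### 2.2. The Selection Program

For admissible $\Omega$ and $\lambda>0$, we denote by $\mathrm{Sol}(Y)$ the solution set of

$$\min_{C\in\mathcal A}\ \lambda\Omega(C)+\tfrac12\|Y-YC\|^2. \tag{2}$$

Duplicated data points make it easy to produce *some* solution with many nonzero rows, by averaging over the copies. Our lower bound concerns the *sparsest* solution, so no rule for breaking ties can avoid it.

## 3. Number of Representatives

Throughout, $d\ge2$ and

$$k=\frac{d(d+3)}2,\qquad T=\lceil 2d\ln k\rceil,\qquad m=2^Tk,\qquad N_d=2^{28}d^4k^2m .$$

Thus $N_d=d^{O(d)}$. Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex centered at the origin, and let $n=\lfloor N/(d+1)\rfloor$. The first $(d+1)n$ columns of the dataset $Y_0$ consist of $n$ copies of each vertex. The remaining columns, at most $d$ of them, equal $v_0$.

The dataset $Y_0$ has an obvious summary with $d+1$ points. Our main result shows that every admissible penalty needs quadratically many on some small perturbation of it, up to scale.

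**Theorem 1** *Let $d\ge2$, $0<\varepsilon\le1/2$ and $N\ge N_d/\varepsilon^2$. For every admissible $\Omega$ and every $\lambda>0$ there is $s>0$ with the following property. Every neighborhood of $sY_0$ in $\mathbb R^{d\times N}$ contains a nonempty open set of datasets $Y$ for which every solution $C$ of (2) has at least $d(d+3)/2$ nonzero rows and satisfies*

$$\varepsilon/2<\|Y-YC\|/\|Y\|<2\varepsilon .$$

The original program attains this bound.

**Theorem 2** *Let $\Omega=\|\cdot\|_{1,2}$ and $\lambda>0$, and let the data affinely span $\mathbb R^d$. Then (2) has a solution with at most $d(d+3)/2$ nonzero rows. For almost every such dataset, the solution is unique.*

The proof of Theorem 2 also works in dimension one, and (2) is invariant under isometries of the data. The upper bound therefore extends to data with a smaller affine hull. Writing $\|C\|_{\mathrm{row},0}$ for the number of nonzero rows, we obtain, for $d\ge2$ and $N\ge4N_d$,

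$$\min_{\Omega\text{ admissible}}\ \ \max_{Y\in\mathbb R^{d\times N}}\ \ \min_{C\in\mathrm{Sol}(Y)}\|C\|_{\mathrm{row},0}=\frac{d(d+3)}2 .$$

The value is unchanged if any set of datasets of measure zero is disregarded.

The idea behind Theorem 1 is as follows. Moving a few unselected points changes the residual only slightly. If a representative can hand its role to a nearby copy without both becoming necessary, then it too can be moved at little cost, subject to one linear condition on the direction. The affine motions $y\mapsto Ay+b$ with $A$ symmetric form a space of dimension $k$. With fewer than $k$ representatives, some such motion satisfies all the conditions. Convexity, however, forces that motion to change the residual substantially.

## 4. Geometry of the Solutions

### 4.1. Sensitivity to the Data

For $C\in\mathrm{Sol}(Y)$, let $Z=YC$ be the reconstruction and $R=Y-Z$ the residual, with columns $z_j$ and $r_j$.

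**Lemma 1** *Let $\Omega$ be admissible.*

*(i) $\mathrm{Sol}(Y)$ is nonempty and lies in the compact set $K=\{\Omega\le\Omega(I)\}$. Limits of solutions along convergent sequences of $(Y,\lambda)$, with positive limiting $\lambda$, are solutions. The matrices $Z$ and $R$ do not depend on the choice of solution and are continuous in $(Y,\lambda)$.*

*(ii) For $O$ orthogonal and $\Pi$ a permutation matrix, $\mathrm{Sol}(OY\Pi)=\Pi^\top\mathrm{Sol}(Y)\Pi$ and $R(OY\Pi)=OR(Y)\Pi$. In particular, equal data points have equal residuals.*

*(iii) If $C\in\mathrm{Sol}(Y)$ and $C'\in\mathrm{Sol}(Y')$, with residuals $R$ and $R'$, then*

$$\langle R',Y'(C'-C)\rangle\ge\langle R,Y(C'-C)\rangle. \tag{3}$$

*(iv) If $Y$ and $Y'$ differ only in the columns in $G$, and each has a solution avoiding $G$, then $\|R'-R\|\le\|Y'-Y\|$.*

*Proof.* By (A3), $\Omega$ has a nonempty bounded sublevel set, so all its sublevel sets are compact [11, Corollary 8.7.1]. Solutions therefore exist, and comparison with $C=I$ places them in $K$. Lower semicontinuity gives the statement about limits. The loss is strictly convex in $YC$, so $Z$ is unique, and its continuity follows by compactness. Part (ii) follows from (A2).

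First-order optimality of $C$ gives

$$\lambda\Omega(C')-\lambda\Omega(C)\ge\langle R,Y(C'-C)\rangle\qquad\text{for all }C'\in\mathcal A. \tag{4}$$

Adding the corresponding inequality at $Y'$ proves (3). For the solutions in (iv), we have $Y'(C'-C)=Y(C'-C)=Z'-Z$, so $\langle R'-R,Z'-Z\rangle\ge0$. Since $(R'-R)+(Z'-Z)=Y'-Y$, the claim follows. ∎

Define the *pull* on a point, and on a set of points, by

$$g_i=R(c^i)^\top\in\mathbb R^d,\qquad g_G=\sum_{i\in G}g_i .$$

At a solution, the gradient of the loss with respect to $Y$ is $\Gamma(Y,C)=R(I-C)^\top$. Its $i$-th column is $r_i-g_i$.

Let $V\subseteq\mathbb R^{d\times N}$ be a linear subspace with orthogonal projection $P_V$. We call $Y_*\in V$ *regular* if $P_V\Gamma(Y_*,C)$ has the same value $\Gamma_*$ for all $C\in\mathrm{Sol}(Y_*)$, and there is a self-adjoint $H:V\to V$ with

$$P_V\Gamma(Y,C)=\Gamma_*+H(Y-Y_*)+o(\|Y-Y_*\|) \tag{5}$$

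as $Y\to Y_*$ in $V$, uniformly over $C\in\mathrm{Sol}(Y)$.

**Lemma 2** *Almost every point of $V$ is regular.*

*Proof.* We use Alexandrov's theorem in the following form [15, Theorem 14.25]. For a finite concave function $F$ on a Euclidean space and almost every $x$, the function is differentiable at $x$, and there is a self-adjoint $H$ such that all supergradients at $x'$ equal $\nabla F(x)+H(x'-x)+o(\|x'-x\|)$, uniformly.

Let $f(Y)$ be the optimal value of (2), and let $L=\max_{C\in K}\|I-C\|_{\mathrm{op}}^2$. On $V$, the function $f(Y)-\frac L2\|Y\|^2$ is a minimum over $C\in K$ of concave quadratics. It is therefore concave, and $P_V\Gamma(Y,C)-LY$ is a supergradient for every $C\in\mathrm{Sol}(Y)$. Alexandrov's theorem gives (5). ∎

### 4.2. Proof of Theorem 2

Let $\nu$ be a Lagrange multiplier for the affine constraint, and set

$$\varphi(y)=y^\top R+\nu^\top,\qquad\psi(y)=\|\varphi(y)\|^2-\lambda^2 .$$

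Every solution satisfies $\varphi(y_i)\in\lambda\,\partial\|c^i\|$. Hence $\psi(y_i)\le0$ for all $i$, and $c^i=w_i\varphi(y_i)$, where $w_i\ge0$ and $w_i=0$ unless $\psi(y_i)=0$.

If $R=0$, then $C=w\nu^\top$. The affine constraint then makes the columns of $C$ equal, so the columns of $Y=YC$ are equal, which is excluded. Thus $R\ne0$, and $\psi$ is a nonzero quadratic polynomial.

Polynomials of degree at most two form a space of dimension $k+1$. Evaluation at any representative annihilates $\psi$, so these evaluations span at most $k$ dimensions. If there are more than $k$ representatives, some $a\ne0$ supported on them satisfies $\sum_i a_i\pi(y_i)=0$ for every such polynomial $\pi$. As long as $w+ta\ge0$, replacing $w$ by $w+ta$ preserves

$$\|C\|_{1,2}=\lambda\sum_iw_i,\qquad \mathbf 1^\top C=\sum_iw_i\varphi(y_i),\qquad YC=\sum_iw_iy_i\varphi(y_i).$$

We choose $t$ so that one more weight vanishes, and repeat until at most $k$ remain.

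For uniqueness, let $Y$ be regular in $V=\mathbb R^{d\times N}$. Then $g_i=\frac12w_i\nabla\psi(y_i)$ is the same for all solutions. If $\psi(y_i)=0$ and $\nabla\psi(y_i)=0$, then $\psi(y)=\|R^\top(y-y_i)\|^2$. Since $\psi\le0$ on the affinely spanning data, this would force $R=0$. So the pulls determine all the weights. ∎

## 5. Representatives of Clustered Data

We now prove Theorem 1. The solutions for $(sY,\lambda)$ are those for $(Y,\lambda/s^2)$, so we may take $s=1$ and choose $\lambda$ instead.

The mean $\bar y$ of the columns of $Y_0$ has norm at most $d/N$. As $\lambda\to0$, comparison with $C=I$ shows that $R(Y_0)\to0$. As $\lambda\to\infty$, every limit point of solutions minimizes $\Omega$, so by (A3)

$$\liminf_{\lambda\to\infty}\|R(Y_0)\|^2\ge N(1-\|\bar y\|^2)>N/4 .$$

By continuity, we can fix $\lambda$ with $\|R(Y_0)\|=\varepsilon\sqrt N=\varepsilon\|Y_0\|$. The error bounds in Theorem 1 then hold near $Y_0$.

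Call a solution *sparse* if it has fewer than $k$ nonzero rows. By Lemma 1(i), the datasets that have a sparse solution form a closed set. It therefore suffices to derive a contradiction from the following assumption, which is in force for the rest of this section:

$$\text{every dataset in some neighborhood of }Y_0\text{ has a sparse solution.} \tag{6}$$

We will often relabel copies. If $Y$ has equal columns on $G$, and $G'\subseteq G$ has at least $k$ elements, then by Lemma 1(ii) a sparse solution can be permuted within $G$ so that it avoids $G\setminus G'$. Duplicated variables are a familiar test for sparse methods [16, 17]. Here we use them to move representatives.

### 5.1. Solutions Near the Simplex

Let $I_l$ be the set of indices of the columns of $Y_0$ that equal $v_l$. A *motion* is a pair $(A,b)$ with $A\in\mathbb R^{d\times d}$ symmetric, $b\in\mathbb R^d$, and $\|A\|_{\mathrm{op}}+\|b\|=1$.

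**Lemma 3** *Under (6), there is an open ball $B$ around $Y_0$ such that, for every $Y\in B$, a sparse solution exists and all columns of $R$ and $Z$ have norm at most one. Moreover, if $C\in\mathrm{Sol}(Y)$ and a motion $(A,b)$ satisfy*

$$\sum_{i\in I_l}\langle g_i,Ay_i+b\rangle=0\qquad(l=0,\dots,d), \tag{7}$$

*then*

$$\langle AR,AZ+b\mathbf 1^\top\rangle>12k\sqrt{mN}. \tag{8}$$

*Proof.* The set $K$ and the set of motions are compact, and (7) is a closed condition. By Lemma 1(i), it suffices to prove the conclusions at $Y=Y_0$, with strict bounds on the columns. Since $N\le3dn$, we have

$$\sqrt n\ge2^{13}d^{3/2}k\sqrt m/\varepsilon,\qquad\eta:=2\sqrt{d/n}\le\varepsilon/4. \tag{9}$$

*The residual is nearly a multiple of the data.* Let $\rho_l$ be the residual of the copies of $v_l$. For a permutation $\sigma$ of $\{0,\dots,d\}$, let $O_\sigma$ be the orthogonal map with $O_\sigma v_l=v_{\sigma(l)}$. After a permutation of its first $(d+1)n$ columns, $O_\sigma Y_0$ agrees with $Y_0$ on those columns. By relabeling copies, both datasets have solutions that avoid the remaining indices. Lemma 1(iv) gives $n\|O_\sigma\rho_l-\rho_{\sigma(l)}\|^2\le4d$.

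Thus $\rho_l$ is within $\eta$ of the average over $\sigma$ of $O_\sigma\rho_{\sigma^{-1}(l)}$. This average is fixed by every symmetry that fixes $v_l$, so it is a multiple of $v_l$. Its coefficient is $\beta=\frac1{d+1}\sum_a\langle\rho_a,v_a\rangle$, which does not depend on $l$. Hence

$$\|\rho_l-\beta v_l\|\le\eta\quad\text{for all }l,\qquad\big||\beta|-\varepsilon\big|\le\eta. \tag{10}$$

To find the sign of $\beta$, average a minimizer of $\Omega$ over all permutations. This shows that $\mathbf 1\mathbf 1^\top/N$ minimizes $\Omega$. Using it as $C'$ in (4) gives $\langle R,Z\rangle\ge\langle R,\bar y\mathbf 1^\top\rangle\ge-\varepsilon d$. Therefore

$$(\beta+\eta)N\ge\langle R,Y_0\rangle\ge\varepsilon^2N-\varepsilon d>0 .$$

Together with (10), this gives $3\varepsilon/4\le\beta\le5\varepsilon/4$. It follows that $\|r_j\|\le\beta+\eta<1$ and $\|z_j\|\le1-\beta+\eta<1$, and that $\gamma:=\beta(1-\beta)\ge\varepsilon/4$. By (9),

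$$\xi:=2\eta(d+1)n+d\le7d^{3/2}\sqrt n<\frac{n\gamma}{32d}. \tag{11}$$

*A motion satisfying (7) is far from a translation.* We use the identities $\sum_av_a=0$ and $\sum_av_av_a^\top=\frac{d+1}dI$. The barycentric coordinates of the simplex are $p_l(z)=(1+d\langle v_l,z\rangle)/(d+1)$. The affine constraint gives $\sum_{i\in I_l}c_{ij}=p_l(z_j)$, so

$$g_{I_l}=\sum_jp_l(z_j)\,r_j .$$

Replace $(r_j,z_j)$ by $(\beta y_j,(1-\beta)y_j)$ in the first $(d+1)n$ terms, and drop the others. Each replacement changes the sum by at most $2\eta$, and each dropped term has norm at most one. The resulting sum is $n\gamma v_l$, so $\|g_{I_l}-n\gamma v_l\|\le\xi$.

Now (7) and (11) give $|\langle v_l,Av_l+b\rangle|\le1/(32d)$, and hence $|\langle v_l,b\rangle|\le\|A\|_{\mathrm{op}}+1/(32d)$. Summing the squares over $l$ yields $\|b\|\le\sqrt d\,\|A\|_{\mathrm{op}}+1/2$. The normalization of the motion then forces $\|A\|_{\mathrm{op}}\ge1/(4\sqrt d)$.

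*Conclusion.* Make the same replacements in $\sum_j\langle Ar_j,Az_j+b\rangle$. The total error is again at most $\xi$, so

$$\langle AR,AZ+b\mathbf 1^\top\rangle\ge n\gamma\,\frac{d+1}d\,\|A\|^2-\xi>\frac{n\gamma}{32d}\ge64k\sqrt{dmn}>12k\sqrt{mN}.\qquad∎$$

### 5.2. Splitting Repeated Points

Cut each $I_l$ into blocks with sizes in $[m,2m)$, and call the resulting partition $\mathcal P_0$. For a refinement $\mathcal P$ of $\mathcal P_0$, let $V_{\mathcal P}$ be the space of datasets that are constant on each block.

For any $Y\in B$, let $\kappa_{\mathcal P}(Y)$ be the least number of blocks used by a sparse solution at $Y$. By Lemma 1(i), this function is lower semicontinuous on $B$. Set

$$\kappa(\mathcal P)=\max_{Y\in V_{\mathcal P}\cap B}\kappa_{\mathcal P}(Y)\le k-1 .$$

Refining a partition cannot decrease $\kappa$. We call a block *stable* in $\mathcal P$ if it can be split into two parts, each of size at least $k$, without increasing $\kappa$.

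**Proposition 1** *Under (6), if $\mathcal P$ refines $\mathcal P_0$ and at most $h$ of its blocks are not stable, then $\kappa(\mathcal P)+(d-1)h\ge k$.*

*Proof.* Write $V=V_{\mathcal P}$ and $\kappa=\kappa(\mathcal P)$.

*Step 1: choosing a dataset.* The set of $Y\in V\cap B$ with $\kappa_{\mathcal P}(Y)=\kappa$ is nonempty and open in $V$. For each family of $\kappa$ blocks, the datasets having a sparse solution supported in those blocks form a closed set. These finitely many closed sets cover the open set, so one of them contains a nonempty open subset $U$ of it. Let $\mathcal S$ be the corresponding family and $S$ the union of its blocks. Then $|S|<2mk$, and every $Y\in U$ has a solution supported in $S$.

The projection $P_V$ averages columns within blocks. For $Y\in V$ and a block $G$, column $j\in G$ of $P_V\Gamma(Y,C)$ is therefore

$$r_j-g_G/|G|. \tag{12}$$

In particular, at a regular point of $V$, the pull $g_G$ does not depend on the solution. If it is nonzero there, it is nonzero for all solutions at nearby points. Shrinking $U$ at most once for each block, we may assume that every $G\in\mathcal S$ is of one of two types:

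- **(a)** $g_G\ne0$ for all solutions at all points of $U$;
- **(b)** $g_G=0$ at all regular points of $U$.

Fix a regular point $Y_*\in U$, with residual $R_*$, reconstruction $Z_*$, and operator $H$ as in (5). Let $Q$ be the map that sets the columns in $S$ to zero. Applying (5) and (12) to solutions supported in $S$ gives

$$Q\big(R(Y)-R_*\big)=QH(Y-Y_*)+o(\|Y-Y_*\|)\qquad(Y\in U). \tag{13}$$

*Step 2: moving a stable block.* Let $G\in\mathcal S$ be stable, and let $g$ be its pull at $Y_*$. We claim that

$$\|QH(u\mathbf 1_G^\top)\|\le\sqrt{2|G|}\,\|u\|\qquad\text{whenever }\langle g,u\rangle=0. \tag{14}$$

Suppose first that $G$ has type (b). Regular points are dense, so by Lemma 1(i) every point of $U$ has a solution with $g_G=0$. Let $W\in V$ satisfy $QW=W$. By (5) and (12), the columns of $HW$ in $G$ are the limits of the corresponding columns of $(R(Y_*+tW)-R_*)/t$. By Lemma 1(iv), they have joint norm at most $\|W\|$. Since $H$ is self-adjoint,

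$$\langle H(u\mathbf 1_G^\top),W\rangle=\langle u\mathbf 1_G^\top,HW\rangle\le\sqrt{|G|}\,\|u\|\,\|W\| .$$

Taking $W=QH(u\mathbf 1_G^\top)$ proves (14) in this case.

Now suppose that $G$ has type (a). Let $G=G'\sqcup G''$ be a split witnessing stability, and let $\mathcal P'$ be the refined partition. For small $v\in\mathbb R^d$, put $Y(v)=Y_*+v\mathbf 1_{G''}^\top$. Stability and lower semicontinuity give

$$\kappa_{\mathcal P'}(Y(v))\le\kappa\le\kappa_{\mathcal P}(Y(v)).$$

So some sparse solution at $Y(v)$ uses at most $\kappa$ blocks of $\mathcal P'$ and at least $\kappa$ blocks of $\mathcal P$. It must avoid $G'$ or $G''$. Let $F'$ and $F''$ be the sets of $v$ for which some sparse solution avoids $G'$ and $G''$, respectively. They are closed and cover a neighborhood of zero. We show that, as $v\to0$,

$$\langle g,v\rangle\le o(\|v\|)\ \text{ on }F'',\qquad\langle g,v\rangle\ge-o(\|v\|)\ \text{ on }F'. \tag{15}$$

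Let $C$ be a sparse solution at $Y(v)$ that avoids $G''$. Conjugate it by a permutation within $G$ to obtain a matrix $\tilde C$ that avoids $G'$. The two matrices have the same penalty, and the same loss at $Y_*$. Comparing their losses at $Y(v)$ gives

$$0\le\Big\langle Y_*\big[(I-\tilde C)(I-\tilde C)^\top-(I-C)(I-C)^\top\big]\mathbf 1_{G''},\,v\Big\rangle+O(\|v\|^2).$$

As $v\to0$, every limit point of $(C,\tilde C)$ is a pair of solutions at $Y_*$, avoiding $G''$ and $G'$ respectively. Their pulls on $G''$ are $0$ and $g$. The vector paired with $v$ therefore tends to $-g$, which proves the first half of (15). If instead $C$ avoids $G'$ and $\tilde C$ avoids $G''$, the vector tends to $g$, which proves the second half.

For small $t>0$, consider the segment $\{t(u+\theta g):|\theta|\le1\}$. Since $g\ne0$ and $\langle g,u\rangle=0$, (15) shows that one endpoint lies outside $F''$ and the other lies outside $F'$. By connectedness, the segment contains a point $v_t\in F'\cap F''$. Applying (15) to this point gives $v_t=tu+o(t)$.

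We now move $G$ by $v_t$ in two stages. The datasets $Y_*$ and $Y(v_t)$ differ only on $G''$, and both have solutions avoiding $G''$. The datasets $Y(v_t)$ and $Y_*+v_t\mathbf 1_G^\top$ differ only on $G'$, and both have solutions avoiding $G'$. At the first and last datasets, these solutions come from relabeling copies. Two applications of Lemma 1(iv) give

$$\|R(Y_*+v_t\mathbf 1_G^\top)-R_*\|\le\big(\sqrt{|G'|}+\sqrt{|G''|}\big)\|v_t\|\le\sqrt{2|G|}\,\|v_t\| .$$

Dividing by $t$ and using (13) proves (14).

*Step 3: choosing a motion.* Suppose that $\kappa+(d-1)h<k$. Let $y_G$ be the value of $Y_*$ on $G$. For each $G\in\mathcal S$, impose

$$\langle g_G,Ay_G+b\rangle=0\ \text{ if $G$ is stable},\qquad Ay_G+b=0\ \text{ otherwise}.$$

These are fewer than $k$ homogeneous linear equations on the $k$-dimensional space of pairs $(A,b)$ with $A$ symmetric. Some motion therefore satisfies them. It also satisfies (7) at $Y_*$, for any solution supported in $S$.

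Define

$$E=\sum_{G\in\mathcal S}(Ay_G+b)\mathbf 1_G^\top,\qquad D=QHE .$$

Since $\|y_G\|\le2$ and $|G|<2m$, inequality (14) gives

$$\|D\|\le4k\sqrt m. \tag{16}$$

*Step 4: applying convexity.* For small $t>0$, let $Y_t=Y_*+tE$, $M=I+tA$ and $D_t=(R(Y_t)-R_*)/t$. Choose solutions $C$ at $Y_*$ and $C_t$ at $Y_t$, both supported in $S$. On $S$, the dataset $Y_t$ agrees with $MY_*+tb\mathbf 1^\top$. The affine constraint therefore gives

$$MY_*(C_t-C)=Y_t(C_t-C)=Z(Y_t)-MZ_*-tb\mathbf 1^\top=-t\,(D_t+AZ_*+b\mathbf 1^\top-E).$$

Because $M$ is symmetric, (3) becomes $\langle R(Y_t)-M^{-1}R_*,\,Y_t(C_t-C)\rangle\ge0$. Also, $R(Y_t)-M^{-1}R_*=t(D_t+AM^{-1}R_*)$. Hence

$$\big\langle D_t+AM^{-1}R_*,\ D_t+AZ_*+b\mathbf 1^\top-E\big\rangle\le0. \tag{17}$$

We split this inner product by columns, writing $r_j$ and $z_j$ for the columns of $R_*$ and $Z_*$. For $j\in S$, column $j$ of $AZ_*+b\mathbf 1^\top-E$ is $-Ar_j$. The inequality $\langle x+a,x+a'\rangle\ge-\|a-a'\|^2/4$ shows that this column contributes at least $-\|Ar_j\|^2-o(1)\ge-1-o(1)$. For the remaining columns, (13) gives $QD_t\to D$. Letting $t\to0$, we obtain

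$$\big\langle D+Q(AR_*),\ D+Q(AZ_*+b\mathbf 1^\top)\big\rangle\le|S| .$$

All columns of $AR_*$ and $AZ_*+b\mathbf 1^\top$ have norm at most one. Expanding the product, restoring the columns in $S$, and using (16), we find

$$\langle AR_*,AZ_*+b\mathbf 1^\top\rangle\le2|S|+2\sqrt N\,\|D\|\le4mk+8k\sqrt{mN}\le12k\sqrt{mN}.$$

This contradicts (8). ∎

### 5.3. Proof of Theorem 1

We refine $\mathcal P_0$ in $T$ rounds. At the start of round $t$, every block of $\mathcal P_{t-1}$ has size at least $2^{T-t+1}k$. Fix a split of each such block into two parts whose sizes differ by at most one. Both parts have size at least $2^{T-t}k\ge k$.

As long as one of these splits would increase $\kappa$ of the current partition, perform it. Let $\mathcal P_t$ be the resulting partition and $j_t$ the number of splits performed. Every block left intact is stable in $\mathcal P_t$, so at most $2j_t$ blocks are not stable.

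Put $\delta_t=k-\kappa(\mathcal P_t)$, so that $1\le\delta_t\le k$. Each split raised $\kappa$ by at least one, so $j_t\le\delta_{t-1}-\delta_t$. Proposition 1 now gives

$$\delta_t\le2(d-1)j_t\le2(d-1)(\delta_{t-1}-\delta_t),\qquad\text{that is,}\qquad\delta_t\le\Big(1-\frac1{2d-1}\Big)\delta_{t-1}.$$

It follows that $\delta_T\le ke^{-T/(2d-1)}<1$, a contradiction. So (6) is false, and Theorem 1 is proved. ∎

## 6. Practical Considerations and Extensions

### 6.1. Constrained Formulations

The authors of [3] also minimize the error subject to a bound on the penalty, and the penalty subject to a bound on the error. Take $Y$ and $C$ as in Theorem 1, and set these bounds to $\Omega(C)$ and $\|Y-YC\|$, respectively. A solution of either constrained program is no worse than $C$ in both terms of (2), so it solves (2). With these parameter values, both programs therefore need at least $d(d+3)/2$ representatives.

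### 6.2. Dealing with Nearby Representatives

The same authors suggest pruning representatives that lie too close together. Theorem 1 shows that no admissible penalty makes this step unnecessary on all large datasets. In our examples, $d+1$ arbitrarily tight clusters receive on average more than $d/2$ representatives each. The theorem concerns the output of the convex program and does not limit what pruning can achieve afterwards.

## 7. Discussion

For $d\ge2$ and $N\ge4N_d$, the best worst-case number of representatives over all admissible penalties is exactly $d(d+3)/2$. The ℓ₁/ℓ₂ program of [3] attains it, whereas minimizing the row count needs at most $d+1$. A better guarantee requires leaving this framework, for example through data-dependent penalties, nonconvexity or post-processing.

Two questions remain open. We do not know whether a number of points polynomial in $d$ suffices for the lower bound. Also, Lemma 1(iv) relies on the squared loss, so our proof covers arbitrarily small positive errors but not the exact constraint $Y=YC$.
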